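# Data-Dependent Sparsity for Subspace Clustering of Arbitrary Point Configurations

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

This paper strengthens the main theorem of (Xin et al., 2017) on the DD-SSC algorithm. We call that result Theorem X.1, to distinguish it from the statements proved here.

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ have unit columns. For $z\in\mathbb R^n$ and $\alpha>0$, put
$$M(z)=\sum_j z_j^2x_jx_j^\top,\qquad L(v;z)=v^\top(\alpha I+M(z))^{-1}v .$$
To represent $x_i$, the reweighted $\ell_1$ form of DD-SSC starts from $w^{(0)}=\mathbf 1$ and computes
$$z^{(t+1)}\in\arg\min_z\Big\{\sum_jw_j^{(t)}|z_j| :\ x_i=Xz,\ z_i=0\Big\},\qquad w_j^{(t)}=L(x_j;z^{(t)})^{q_t}\quad(t\ge1).\tag{1}$$
Xin et al. use a constant exponent $q_t=q$. Non-separable weights of this kind go back to (Wipf and Nagarajan, 2010). We always take a *basic* minimizer, meaning one whose support columns are linearly independent, with ties broken arbitrarily. A nonzero $z$ is *subspace optimal* if it uses only points from the class of $x_i$.

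Theorem X.1 says that subspace optimality persists when $\alpha$ is small enough. It also says that, for any identifiable subspaces, there *exist* point configurations on which (1) succeeds. Its proof constructs very tight clusters and then takes $q$ large, without an explicit bound.

We prove a guarantee for *every* configuration. Say that the data have *margin* $\theta$ if each point is at distance at least $\theta$ from every subspace other than its own. The subspaces may intersect.

- **All configurations (Theorem 1).** With $\alpha=1$ and an explicit $q$, one reweighting succeeds on all but at most $4s^2(100\sqrt s/\theta)^{s-1}$ points of each $s$-dimensional subspace. This number is independent of $n$, $d$, the number of subspaces and the placement of the points. Arbitrary outliers that respect the margin are allowed.
- **Optimality (Proposition 2).** Every algorithm fails on at least $\theta^{-(s-1)}/2$ points of some subspace in the worst case. For each fixed $s$, DD-SSC therefore attains the minimax order.
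- **Separation (Proposition 1).** No bound independent of $n$ holds for $\ell_1$-SSC or for reweighting by separable concave penalties.
- **Noise (Theorem 2).** A guarantee of the same form holds under adversarial noise, with no inradius condition.

Corollary 1 recovers the existence statement of Theorem X.1 in explicit form.

Two pieces of notation are used throughout. For unit vectors, $\sin(u,v)=\sqrt{1-\langle u,v\rangle^2}$. This equals the operator norm of $uu^\top-vv^\top$, so it obeys the triangle inequality, and it is at most $\|u-v\|_2$.

Next, $\kappa\ge1$ is the least number such that, whenever a column is a combination of linearly independent other columns, every nonzero coefficient has magnitude at least $1/\kappa$. Only $\ln\kappa$ enters our bounds. If the columns are normalized integer vectors of length at most $R$, Cramer's rule and Hadamard's inequality give $\kappa\le R^{d+1}$.

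## 2 COMPARISONS WITH EXISTING METHODS USING WORST-CASE DATA

Deterministic guarantees for $\ell_1$-SSC on dependent subspaces require well-spread points. They compare a singular value or an inradius with the coherence between classes (Elhamifar and Vidal, 2013; Soltanolkotabi and Candès, 2012; Robinson et al., 2019). The noise tolerance of (Wang and Xu, 2016) likewise vanishes with the inradius. Kaba et al. (2021) characterize $\ell_1$ recovery through a nullspace property.

Other guarantees assume random data. Wu et al. (2019) analyze a two-step Lasso method with the separable weights of (Candès et al., 2008), and Yang et al. (2016) analyze exact $\ell_0$ minimization. For uniformly distributed points on well-separated subspaces, results such as those of Soltanolkotabi and Candès need far fewer points than a worst-case bound can. Our subject is what can be guaranteed without such assumptions.

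The closest methods in mechanism are distance-weighted $\ell_1$ programs (Elhamifar and Vidal, 2011; Mueller et al., 2024) and the rule of (Heckel et al., 2014), which adds nearest neighbors until they span the target. That rule was analyzed for random data. Lemma 1(b) below gives it a worst-case bound too, so we do not claim that DD-SSC is the only method of optimal order.

### 2.1 Failure of $\ell_1$ and Separable Reweighting

The first example shows that no analysis of $\ell_1$-SSC could yield Theorem 1. It also explains how the parameters in that theorem must be chosen.

**Proposition 1** *Let $K\ge3$, $Q\ge0$, $\gamma=1-\cos(\pi/K)$ and $h=\frac14(\gamma/2)^{Q+1}$. There are two fixed subspaces of $\mathbb R^4$ and data of margin $1/\sqrt2$, with $2K$ points in the first subspace, such that no iterate is subspace optimal for any of those points under either of the following rules:*

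1. *$w_j^{(t)}=g_t(|z_j^{(t)}|)$, where $g_t$ is positive and nonincreasing. This includes $\ell_1$-SSC.*
2. *DD-SSC with parameters $\alpha_t>0$ and $q_t\ge0$ such that, at each step, $q_t\le Q$ or $\alpha_t\le\gamma h^2$.*

**Proof:** Let $S=\operatorname{span}(e_1,e_2,e_3)$ contain the points
$$x_k^\pm=\sqrt{1-h^2}\,a_k\pm he_3,\qquad a_k=\cos(\pi k/K)e_1+\sin(\pi k/K)e_2,\qquad k=1,\dots,K.$$
Let $S'=\operatorname{span}(e_3,e_4)$ contain $(e_3\pm e_4)/\sqrt2$ and $e_4$. The margin is as stated, $h\le\gamma/8$, and $|\langle a_k,a_l\rangle|\le1-\gamma$ for $k\ne l$. By symmetry it suffices to represent $x_k^+$.

A *twin solution* consists of $x_k^-$ with coefficient one, together with a basic representation of $2he_3$ by points of $S'$. The two coefficients on $S'$ have magnitudes $(\sqrt2h,\sqrt2h)$ or $(2\sqrt2h,2h)$. A twin solution is therefore not subspace optimal.

Let $w_0$ be the weight of $x_k^-$, and let $w_1$ be the least weight of the points $x_l^\pm$ with $l\neq k$. Let $\omega$ be the least weighted cost of representing $e_3$ by points of $S'$. We claim that every basic minimizer is a twin solution if
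$$w_0\le w_1\quad\text{and}\quad 2h\omega<\gamma w_1.\tag{2}$$

Take a feasible $z$ with coefficient $c$ on $x_k^-$ and total absolute coefficient $A$ on the points $x_l^\pm$, $l\ne k$. The inner product with $a_k$ gives $|1-c|\le(1-\gamma)A$. The points of $S'$ must contribute a vector $ge_3$, and the third coordinate gives $|g-2h|\le h|1-c|+hA\le2hA$. So the cost of $z$ is at least
$$w_0\big(1-(1-\gamma)A\big)+w_1A+2h\omega(1-A)\ \ge\ w_0+2h\omega+A(\gamma w_1-2h\omega).$$
Some twin solution costs $w_0+2h\omega$. Hence every minimizer has $A=0$, $c=1$ and $g=2h$, which proves the claim.

Unit weights satisfy (2). By induction, it remains to check (2) for weights computed from a twin solution. Under rule 1 we have $w_0=g_t(1)\le g_t(0)=w_1$ and $\omega\le\sqrt2w_1$, which suffices.

Under rule 2, write $\alpha=\alpha_t$. We have $M=x_k^-(x_k^-)^\top+M'$, where $M'$ has range in $S'$ and trace at most $12h^2$. For $v=x_l^\pm$ with $l\ne k$,
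$$v^\top Mv\le(1-\gamma/2)^2+12h^4\le1 .$$
By Cauchy–Schwarz, $L(v)\ge1/(\alpha+1)\ge L(x_k^-)$, so $w_0\le w_1$. Also, $v$ has squared distance at least $\gamma/2$ from $\operatorname{span}(a_k,e_3,e_4)$, which contains the range of $M$. Thus $L(v)\ge\gamma/(2\alpha)$.

If $q_t\le Q$, the general bound $L\le1/\alpha$ gives $\omega\le\sqrt2(2/\gamma)^Qw_1$, and (2) follows.

If $\alpha\le\gamma h^2$, each point of $S'$ in the current support has $L\le z_j^{-2}\le1/(2h^2)\le\gamma/(2\alpha)$. Its weight is then at most $w_1$, so $2h\omega\le(2+2\sqrt2)hw_1<\gamma w_1$. ∎

In this example each nonzero $4\times4$ minor is $(1-h^2)$ or $h(1-h^2)$ times a number independent of $h$. Cramer's rule gives $\kappa\le C_K/h$, so $\ln\kappa=O_K(Q+1)$. For any fixed $K$, however large, all $2K$ points thus fail unless the exponent reaches order $\ln\kappa$. Theorem 1 shows that this order suffices. Rule 2 also shows that taking $\alpha$ too small relative to the data can make every exponent fail.

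### 2.2 A Lower Bound for All Methods

**Proposition 2** *Let $s\ge2$ and $0<\theta\le1/\sqrt2$.*

1. *For every rule, possibly randomized, that maps $X$ to self-representations, there are data of margin $\theta$ on $s$-dimensional subspaces such that the expected number of failures in some subspace is at least $\theta^{-(s-1)}/2$.*
2. *There are data of margin $\theta$ on just three $s$-dimensional subspaces such that (1) fails on at least $\theta^{-(s-1)}$ points of one of them, at every iteration and for all $\alpha>0$, $q_t\ge0$.*

**Proof:** Let $\mathcal A$ be a maximal set of unit vectors in $\mathbb R^s$ whose pairwise sines exceed $\theta$. For a uniform unit vector $v$, the variable $\sin^2(v,a)$ has density proportional to $y^{(s-3)/2}(1-y)^{-1/2}$ on $(0,1)$. The second factor is increasing, so $\Pr[\sin(v,a)\le\theta]\le\theta^{s-1}$. By maximality these events cover the sphere as $a$ ranges over $\mathcal A$. Hence $|\mathcal A|\ge\theta^{-(s-1)}$.

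For the first part, take the points $a\otimes b$ with $a,b\in\mathcal A$. They have margin $\theta$ for the subspaces $a\otimes\mathbb R^s$, and also for the subspaces $\mathbb R^s\otimes b$. The two classes containing $a\otimes b$ share no other point. Any representation of $a\otimes b$ therefore fails under at least one of the two labelings. This gives at least $|\mathcal A|^2$ failures among $2|\mathcal A|$ subspaces, and the claim follows by averaging.

For the second part, let $c=\sqrt{1-\theta^2}$, $u_0=(1,0)$ and $u_\pm=(c,\pm\theta)$. Take the points $u_l\otimes a$, $a\in\mathcal A$, in the three subspaces $u_l\otimes\mathbb R^s$. The target $x=u_0\otimes a$ has inner product $c$ with $y_\pm=u_\pm\otimes a$, and strictly smaller absolute inner product with every other point. Every feasible $z$ thus has $\|z\|_1\ge1/c$, with equality only for $x=(y_++y_-)/(2c)$. This representation is the unique minimizer whenever both $y_\pm$ have the least weight, as they do initially.

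For this representation, $M$ has range $\mathbb R^2\otimes a$ and $x$ is an eigenvector. Therefore
$$L(y_+)=L(y_-)\le c^2L(x)+\theta^2/\alpha .$$
For $b\ne a$ and $p=\langle a,b\rangle$,
$$L(u_l\otimes b)=p^2L(u_l\otimes a)+(1-p^2)/\alpha\ \ge\ L(y_\pm),$$
because $p^2<c^2$ and $L\le1/\alpha$. So $y_\pm$ keep the least weight at every step. ∎

The three-subspace construction also defeats $\ell_0$ minimization. Take $s\ge3$, and replace $\mathcal A$ by an arbitrarily large set in general position. The margin is unchanged. Every point has a wrong representation with two terms, whereas a correct one needs $s$.

## 3 TECHNICAL DETAILS REGARDING ARBITRARY CONFIGURATIONS

Fix a subspace $S$ of dimension $s$, and let $C$ index its class, so that $x_j\in S$ for $j\in C$. The other columns are arbitrary unit vectors. The *false mass* of $z$ is $F(z)=\sum_{j\notin C}|z_j|$.

For $\theta\in(0,1]$, call $i\in C$ *$\theta$-isolated* if $\sin(x_i,x_j)\ge\theta$ for all $j\notin C$. Under margin $\theta$, every point is $\theta$-isolated. Since isolation is a condition on one point at a time, it also covers data sets in which other points lie in or near an intersection.

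For $r\ge1$, define
$$\eta_r=10^{-3}\min\Big\{\alpha,\frac{\theta^2}{\sqrt r}\Big\},\qquad \Gamma_r=2+\frac{3r\alpha}{\theta^2},\qquad N_r=4s^2\Big(100\,s^{1/4}\max\Big\{\frac1{\sqrt\alpha},\frac{r^{1/4}}{\theta}\Big\}\Big)^{s-1}.$$
In particular, $N_s=4s^2(100\sqrt s/\theta)^{s-1}$ whenever $\alpha\ge\theta^2$.

**Theorem 1** *For every $X$, $\alpha>0$ and $\theta\in(0,1]$, there is a set $E\subseteq C$ with $|E|\le N_s$ such that the updates (1) satisfy the following for each $\theta$-isolated $i\in C\setminus E$:*

1. *$F(z^{(2)})\le se^{-q_1/\Gamma_s}$. If $q_1\ge\Gamma_s\ln(2s\kappa)$, then $z^{(2)}$ is subspace optimal.*
2. *Suppose also that $\operatorname{dist}(x_j,S)\ge\theta$ for all $j\notin C$, and that $\alpha\le\theta^2/(16s)$. Then $F(z^{(t)})\le\sqrt\alpha/4$ implies $F(z^{(t+1)})\le se^{-q_t/\Gamma_s}$. With a constant exponent $q\ge3\ln(2s\kappa)$, every $z^{(t)}$ with $t\ge2$ is subspace optimal.*
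3. *Under the assumptions of part 2, take $q_t=3\cdot2^{t-1}\ln(4s/\sqrt\alpha)$, which does not depend on the configuration. Then $z^{(t+1)}$ is subspace optimal for every $t\ge1$ with $2^t\ge\ln(2s\kappa)$.*

At $\alpha=\theta^2/(16s)$ we have $N_s=4s^2(400s^{3/4}/\theta)^{s-1}$. All three parts therefore match Proposition 2 up to a factor depending only on $s$. We do not determine the best such factor. Part 2 is a quantitative counterpart of the persistence statement in Theorem X.1: its range of $\alpha$ is explicit, and it also attracts iterates that are only approximately correct.

The proof uses two lemmas. The first shows that all but a bounded number of points in any configuration have two useful representations. Part (a) adapts the polytope approximation argument of (Dudley, 1974; Bronshteyn and Ivanov, 1975), with the normalization used for coresets in (Agarwal et al., 2004). Part (b) uses barycentric spanners (Awerbuch and Kleinberg, 2008).

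**Lemma 1** *Let $x_j$, $j\in C$, be unit vectors in $S$, and let $r\ge1$. For all but at most $N_r$ indices $i\in C$, there are $c$ and $b$ supported on $C\setminus\{i\}$ such that:*

*(a) $x_i=\sum_jc_jx_j$ and $\|c\|_1\le1+\eta_r$;*

*(b) $x_i=\sum_jb_jx_j$, $\|b\|_1\le s$, and $\|x_j-x_i\|_2\le\theta/10$ whenever $b_j\ne0$.*

**Proof:** For $\epsilon\le1$, an $\epsilon$-separated subset of the unit sphere in dimension at most $s$ has at most
$$\frac{(1+\epsilon/2)^s-(1-\epsilon/2)^s}{(\epsilon/2)^s}\le2s(3/\epsilon)^{s-1}\tag{3}$$
elements. This follows by packing disjoint balls of radius $\epsilon/2$ into a shell.

We first count the indices that violate (a). Write $\eta=\eta_r$ and $P=\operatorname{conv}\{\pm x_j:j\in C\}$. By John's theorem for symmetric convex bodies (John, 1948), the span of $P$ has an inner product whose unit ball $B$ satisfies $s^{-1/2}B\subseteq P\subseteq B$. Property (a) does not depend on the inner product, so we use this one for the count.

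If $i$ violates (a), the separation theorem gives a unit vector $u_i$ with
$$\langle u_i,x_i\rangle>(1+\eta)\max_{j\in C\setminus\{i\}}|\langle u_i,x_j\rangle|,$$
where an empty maximum is zero. Then $x_i$ maximizes $\langle u_i,\cdot\rangle$ over $P$, so $\langle u_i,x_i\rangle\ge s^{-1/2}$. Consequently
$$\langle u_i,x_i-x_j\rangle\ge\frac{\eta}{2\sqrt s}\qquad(j\in C\setminus\{i\}).$$
Choose $t_i\ge1$ so that $p_i=x_i+t_iu_i$ has norm $2$. For two violating indices, the inequality $\|y+y'\|^2\ge4\langle y,y'\rangle$ gives
$$\|p_i-p_j\|^2\ge4\langle x_i-x_j,\ t_iu_i-t_ju_j\rangle\ge\frac{4\eta}{\sqrt s}.$$
Applying (3) to the points $p_i/2$ shows that at most $2s(3s^{1/4}/\sqrt\eta)^{s-1}$ indices violate (a).

For (b), return to the original inner product. A maximal $\theta/20$-separated set divides the unit sphere of $S$ into at most $2s(60/\theta)^{s-1}$ cells of diameter at most $\theta/10$. Among the data in each cell, choose a basis of their span that has maximal volume. By Cramer's rule, every other point of the cell has coefficients of magnitude at most one in this basis. So at most $s$ indices per cell violate (b).

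Since $3\sqrt{1000}<100$, the two counts sum to at most $N_r$. ∎

The second lemma shows that a representation of nearly minimal $\ell_1$ norm produces useful weights, even if its support is wrong. It does not require the columns in $C$ to lie in $S$.

**Lemma 2** *Suppose that the columns indexed by $C$ have rank at most $r$ and that $i$ is $\theta$-isolated. Let $z$ be basic, with $\|z\|_1\le1+\eta_r$ and $\|x_i-Xz\|_2\le\eta_r$. Then*
$$L(x_j;z)\ge e^{1/\Gamma_r}L(v;z)$$
*for every $j\notin C$ and every unit $v$ with $\sin(v,x_i)\le\theta/8$.*

**Proof:** Write $x=x_i$ and $\eta=\eta_r$. We have $\|z\|_1\ge\langle Xz,x\rangle\ge1-\eta$. Since $1-y^2\le2(1-|y|)$,
$$\sum_j|z_j|\sin^2(x_j,x)\le2\big(\|z\|_1-\langle Xz,x\rangle\big)\le4\eta.\tag{4}$$
Thus $F(z)\le4\eta/\theta^2\le0.004$, and the coefficients in $C$ have total magnitude at least $0.9$. At most $r$ of them are nonzero, so $\|z\|_2\ge0.9/\sqrt r$.

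Let $T=\sum_jz_j^2\sin^2(x_j,x)$, which is the trace of the compression of $M=M(z)$ to $x^\perp$. By (4), $T\le4\eta\|z\|_2$. Hence
$$T\le\alpha/200,\qquad T\le\theta^2\|z\|_2^2/200.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, and let $u$ be a leading unit eigenvector. Then $\lambda_1\ge x^\top Mx=\|z\|_2^2-T$, which gives
$$\lambda_1\ge\frac1{2r},\qquad \frac T{\lambda_1}\le\frac{\theta^2}{100}.$$
Interlacing gives $\lambda_2\le T$. From $M\succeq\lambda_1uu^\top$ we get $\lambda_1\sin^2(u,x)\le T$, so $\sin(u,x)\le\theta/10$.

Put $f_k=\lambda_k/(\alpha+\lambda_k)$. Then $f_2/f_1\le\lambda_2/\lambda_1+\lambda_2/\alpha\le0.015$. Expanding a unit vector $y$ in the eigenbasis gives
$$1-f_1+(f_1-f_2)\sin^2(u,y)\ \le\ \alpha L(y;z)\ \le\ 1-f_1+f_1\sin^2(u,y).$$
After multiplication by $\alpha+\lambda_1$, this implies
$$\alpha+0.985\,\lambda_1\sin^2(u,y)\ \le\ \alpha(\alpha+\lambda_1)L(y;z)\ \le\ \alpha+\lambda_1\sin^2(u,y).$$
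By the triangle inequality, $\sin(u,x_j)\ge0.9\,\theta$ and $\sin(u,v)\le\theta/4$. With $\beta=r\alpha/\theta^2$, we obtain
$$\frac{L(x_j;z)}{L(v;z)}\ge\frac{\alpha+3\lambda_1\theta^2/4}{\alpha+\lambda_1\theta^2/16}\ge\frac{32\beta+12}{32\beta+1}.$$
The last step uses monotonicity in $\lambda_1$. Finally, $\ln y\ge1-1/y$ shows that the logarithm of the right side is at least $11/(32\beta+12)\ge1/(2+3\beta)=1/\Gamma_r$. ∎

**Proof of Theorem 1:** Let $E$ be the exceptional set of Lemma 1 with $r=s$. Fix a $\theta$-isolated $i\in C\setminus E$, with its representations $c$ and $b$. The programs in (1) are feasible, and we may assume that some column lies outside $C$.

Let $W_{\rm out}^{(t)}$ be the least weight outside $C$, and let $W_{\rm in}^{(t)}$ be the greatest weight on the support of $b$. Comparing the minimizer with $b$ gives
$$F(z^{(t+1)})\le\|b\|_1\,W_{\rm in}^{(t)}\big/W_{\rm out}^{(t)}.\tag{5}$$
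Because iterates are basic, any iterate with $F<1/\kappa$ has $F=0$.

For the first part, $\|z^{(1)}\|_1\le\|c\|_1\le1+\eta_s$. Lemma 2 therefore gives $W_{\rm in}^{(1)}/W_{\rm out}^{(1)}\le e^{-q_1/\Gamma_s}$. Both assertions follow from (5).

For the second part, let $z=z^{(t)}$ and $\epsilon=F(z)\le\sqrt\alpha/4\le\theta/16$. We use the ridge regression identity
$$\alpha L(v;z)=\min_g\big\{\alpha\|g\|_2^2+\|v-X\operatorname{diag}(z)g\|_2^2\big\}.$$
Take $g$ to be the indicator of $C\cap\operatorname{supp}z$, a set with at most $s$ elements. Then $X\operatorname{diag}(z)g$ is within $\epsilon$ of $x_i$. For every column $v$ in the support of $b$,
$$\alpha L(v;z)\le s\alpha+(\theta/10+\epsilon)^2<\theta^2/10 .$$
For $j\notin C$, choose a unit vector $\nu\perp S$ with $\langle\nu,x_j\rangle\ge\theta$. Only columns outside $C$ contribute to $\nu^\top M(z)\nu$, so this quantity is at most $\epsilon^2$. By Cauchy–Schwarz,
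$$\theta^2\le L(x_j;z)(\alpha+\epsilon^2)\le\tfrac{17}{16}\,\alpha L(x_j;z).$$
Hence $L(x_j;z)/L(v;z)>9>e^{1/\Gamma_s}$, and (5) gives the stated implication. Since $\Gamma_s<3$ here, the claim for constant $q$ follows by induction from the first part.

For the third part, note that $4s/\sqrt\alpha\ge16>e^2$. The chosen exponents thus satisfy
$$se^{-q_t/\Gamma_s}\le s\Big(\frac{\sqrt\alpha}{4s}\Big)^{2^{t-1}}\le\min\Big\{\frac{\sqrt\alpha}4,\ se^{-2^t}\Big\}.$$
By the first two parts and induction, $F(z^{(t+1)})\le se^{-2^t}$ for all $t\ge1$. This is less than $1/\kappa$ once $2^t\ge\ln(2s\kappa)$. ∎

In short, Xin et al. impose clusters on the data, whereas Lemma 1 finds adequate local structure around all but a bounded number of points of any data set. The $\ell_1$ step only has to align $M$ with the target. The non-separable weights then favor all close neighbors, including those that the first step left unused.

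## 4 ADDITIONAL RECOVERY GUARANTEES

### 4.1 Recovery from Adversarially Corrupted Points

Suppose now that each column in $C$ is only within distance $\sigma$ of a unit vector $\bar x_j\in S$. Replace the equality constraint in (1) by $\|x_i-Xz\|_2\le\tau$. Basic minimizers still exist: given any minimizer $z$, solve the equality-constrained problem with target $Xz$. In this setting the exponent no longer depends on $\kappa$.

**Theorem 2** *Suppose that $\tau>0$, $2(s+1)\sigma\le\tau\le\eta_d$ and $q_1\ge\Gamma_d\ln(4s/\tau)$. Then $z^{(2)}$ is subspace optimal for all but at most $N_d$ of the $\theta$-isolated indices in $C$.*

**Proof:** Apply Lemma 1 with $r=d$ to the vectors $\bar x_j$, and take a $\theta$-isolated $i$ outside the exceptional set. On the observed data,
$$\|x_i-Xc\|_2\le3\sigma\le\tau,\qquad\|x_i-Xb\|_2\le(s+1)\sigma\le\tau/2 .$$
So $\|z^{(1)}\|_1\le1+\eta_d$, and Lemma 2 applies with $r=d$. The columns used by $b$ lie within $\theta/10+2\sigma\le\theta/8$ of $x_i$. The weights after the first step therefore satisfy $W_{\rm in}\le\tau W_{\rm out}/(4s)$.

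Suppose that $\epsilon=F(z^{(2)})>0$. Let $z'$ be $z^{(2)}$ with its entries outside $C$ set to zero, and put
$$\mu=\frac{\epsilon}{\epsilon+\tau/2},\qquad z''=(1-\mu)z'+\mu b.$$
The residual of $z''$ is at most $(1-\mu)(\tau+\epsilon)+\mu\tau/2=\tau$, so $z''$ is feasible. Its cost minus that of $z^{(2)}$ is at most
$$-\epsilon W_{\rm out}+(2\epsilon/\tau)\,sW_{\rm in}\le-\epsilon W_{\rm out}/2<0.$$
This contradicts optimality, so $\epsilon=0$. Finally, $z^{(2)}\ne0$ because $\tau<1$. ∎

With $\alpha=1$, the theorem tolerates noise up to $\theta^2/(2000(s+1)\sqrt d)$, however small the inradius of the clean points is.

### 4.2 Guarantees for Every Point

We return to noiseless data on subspaces $S_1,\dots,S_m$ of dimensions $d_k$, none contained in another. Write $\bar s=\max_kd_k$.

Choose an orthonormal basis of each $S_k$ whose vectors avoid the other subspaces. A generic basis has this property. Let $2\theta$ be the least distance from one of these vectors to a subspace other than its own.

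**Corollary 1** *Let $\alpha\le\theta^2/(16\bar s)$ and $\rho=\eta_{\bar s}/(4\sqrt{\bar s})$. Within distance $\rho$ of each basis vector of $S_k$, place any cluster of at least $d_k+1$ unit vectors of $S_k$, every $d_k$ of which are independent. If $q\ge3\ln(2\bar s\kappa^2)$, then $z^{(t)}$ is subspace optimal for all $i$ and all $t\ge2$.*

**Proof:** Since $\rho\le\theta/20$, the data have margin $\theta$ and the clusters have diameter at most $\theta/10$.

Given $x_i\in S_k$, select one point other than $x_i$ from each cluster of $S_k$. In the chosen basis these points form a matrix $B$ with $\|B-I\|_{1\to1}\le\sqrt{\bar s}\rho\le1/2$. If $x'$ is the point selected from the cluster of $x_i$, then
$$\|B^{-1}x_i\|_1\le1+\|B^{-1}(x_i-x')\|_1\le1+4\sqrt{\bar s}\rho\le1+\eta_{d_k}.$$
This is property (a) of Lemma 1.

Next, write $x_i=\sum_jb_jx_j$ using $d_k$ other points of its cluster. If $b_j\ne0$, solving for $x_j$ gives a basic representation with a coefficient $1/b_j$, so $|b_j|\le\kappa$. Property (b) therefore holds with $\|b\|_1\le\bar s\kappa$. The proof of Theorem 1, with this bound in (5), gives $F\le\bar s\kappa e^{-q/3}<1/\kappa$ at every step after the first. ∎

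For general configurations, a vote removes the effect of the exceptional points. Recovering clusters from the spans of correct connections is an idea also used in (Wang et al., 2016).

**Corollary 2** *Suppose that the data have margin $\theta$ and that every $d_k$ points of class $k$ are independent. Let $q_1$ meet the condition of Theorem 1, part 1, for each class, and let $\bar N$ be the sum of the corresponding bounds on $|E|$. Let $V_i$ be the span of the columns used by $z^{(2)}$ to represent $x_i$. If each class has more than $2\bar N$ points, then the subspaces occurring more than $\bar N$ times among the $V_i$ are exactly $S_1,\dots,S_m$. Assigning each point to the one that contains it gives the exact clustering.*

**Proof:** By the independence assumption, a subspace optimal representation in class $k$ uses $d_k$ columns, so $V_i=S_k$. At most $\bar N$ representations fail in total. Each $S_k$ therefore occurs more than $\bar N$ times, and any other subspace occurs at most $\bar N$ times. By the margin, each point lies in exactly one $S_k$. ∎
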